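\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}

\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ylo}{\underline{y}}
\newcommand{\yhi}{\overline{y}}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\begin{document}
\title{Learning Optimal Contracts for Risk-Averse Agents in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the classical principal-agent model, the optimal contract balances incentives against insurance, and its shape depends on the agent's utility from money. We consider a principal who knows neither this utility nor the agent's effort levels, and who sees only the outcomes of the contracts she offers. For risk-averse agents, the known algorithm needs exponentially many rounds in the number of outcomes and competes only with monotone-smooth contracts.
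We show that under the Mirrlees--Rogerson conditions, with relative risk aversion between two positive constants, a contract within $\eps$ of the optimum over \emph{all} contracts can be learned in polynomial time. This follows from a result that holds for arbitrary effort levels: a principal who is told only the outcome distribution induced by a bounded contract can match its profit, up to $\eps$, in polynomial time. We also prove that a bound on risk aversion is necessary, even with two outcomes, which answers a question of Cohen, Deligkas and Koren.
\end{abstract}

\section{Introduction}

A firm that hires through an online platform can try many pay schemes on many workers, and it can record what each scheme produces. It cannot see how hard the workers try, what the effort costs them, or how much they dislike an uncertain income. The last point matters because performance pay exposes workers to risk, and the firm ends up paying for that risk.

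This trade-off is the subject of the theory of \emph{moral hazard} developed by Mirrlees~\cite{Mirrlees}, Holmstr\"om~\cite{Holmstrom}, and Grossman and Hart~\cite{GH}. A risk-neutral principal offers a wage for each of $k$ outcomes, and a risk-averse agent privately chooses an effort level. Grossman and Hart solve the problem in two stages: they find the cheapest contract that induces each effort level, and then they pick the best level. The textbook version of the model adds the \emph{Mirrlees--Rogerson conditions}~\cite{Rogerson}: better outcomes are stronger evidence of effort, and effort has diminishing returns. Throughout this theory, the principal knows the agent's utility function $u$.

Ho, Slivkins and Vaughan~\cite{HSV} asked how a contract can be learned from repeated offers. Cohen, Deligkas and Koren~\cite{CDK} posed this question for identical risk-averse agents whose utility is unknown. Assuming stochastic dominance and bounded risk aversion, they learn an $\eps$-optimal \emph{monotone-smooth} contract in about $(k/\eps)^{k+2}$ rounds. These are the contracts under which both the wage and the principal's share increase with the outcome. They obtain the unrestricted optimum when $k=2$ or the agent is risk-neutral, and they ask whether the bound on risk aversion is needed.

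Later progress concerns risk-neutral agents. Without further structure, the optimal regret in $T$ rounds is $\widetilde\Theta(T^{k/(k+1)})$, as Ai, Simchi-Levi and Zhong~\cite{ASZ} showed, sharpening bounds of Zhu et al.~\cite{Zhu}. Under stochastic dominance and diminishing returns, Chen et al.~\cite{CCDH} and Zuo~\cite{Zuo} compete with bounded contracts (bounded and monotone in~\cite{Zuo}) after polynomially many rounds. Both infer the cost of effort from the payments that induce it, which requires knowing what a payment is worth to the agent. To our knowledge, no polynomial bound was known for the classical model with an unknown concave utility. We prove one here.

\subsection{The challenge of learning with an unknown utility.}

Suppose that the principal already knows the outcome distribution $p$ that she wants to induce, so that only the first stage of Grossman and Hart remains. Many contracts may induce $p$. Which one is cheapest depends on the numbers $1/u'(w_i)$, the prices of a unit of utility in the different outcomes. Trying all approximations of a concave function takes time exponential in a power of $1/\eps$. Learning $u$ in advance is not always possible either: an agent who responds in the same way to all contracts in some region reveals nothing about $u$ there.

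Our algorithm rests on a dichotomy. Suppose that the wage of outcome $j$ affects the probability of outcome $i$. Then the wage of $i$ also affects the probability of $j$, and the ratio of the two effects is $u'(w_j)/u'(w_i)$, so this ratio can be measured. Suppose instead that a group of wages has no effect on the remaining outcomes. Then the group can be moved up or down without changing the agent's behavior, until an effect appears or a wage reaches the end of its range. In this way we enclose a candidate contract between a lower and an upper contract that induce almost the same behavior, and at which the ratios of marginal utilities are known. Either these measurements improve our estimate of $u'$, or the upper contract certifies that the lower one is almost the cheapest.

\paragraph{\bf Further related work.}
Roth, Ullman and Wu~\cite{RUW} induce a target action by t\^atonnement when the follower's utility is linear in the leader's prices. Ai et al.~\cite{ASZ} use Minty's parametrization~\cite{Minty} to make the response of a risk-neutral agent Lipschitz. Our map $F$ in \cref{sec:feedback} extends this device to an unknown concave utility. Georgiadis and Powell~\cite{GP} show how an A/B test can improve a contract when the agent's marginal utility is known. Bacchiocchi et al.~\cite{BCGM} study risk-neutral agents with a constant number of actions. For risk-neutral agents, bounded contracts can be far from optimal~\cite{CCDH}, and unbounded contracts cannot be learned from samples of agent types~\cite{DFPS}. The symmetry of cross effects that we use is classical in demand theory~\cite{Hotelling}.

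\paragraph{\bf Our contributions.}
\begin{itemize}[nosep,leftmargin=*]
\item We solve the first stage of Grossman and Hart from observed outcomes in polynomial time (\cref{thm:main}). The algorithm is given the target distribution and a bound on risk aversion. The utility, the costs, and the competing effort levels are unknown, and there may be infinitely many of the latter.
\item Consequently, if the outcome distributions are known, then unknown preferences cost only polynomially many rounds (\cref{thm:list}).
\item Under stochastic dominance and diminishing returns, no target is needed to compete with all bounded monotone contracts. Under the Mirrlees--Rogerson conditions, with relative risk aversion between two positive constants, we compete with all contracts (\cref{thm:mr}).
\item Without a bound on risk aversion, no finite number of rounds suffices, even with two outcomes. With three outcomes, the number of rounds must be exponential in the coefficient of relative risk aversion (\cref{thm:lower}).
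\end{itemize}

\section{Preliminaries}

Let $[k]=\{1,\dots,k\}$. For $x\in\mathbb R^k$ and $S\subseteq[k]$ we write $x_S=\sum_{i\in S}x_i$. The vector $\one_S$ is the indicator of $S$, and $\one=\one_{[k]}$. Scalar functions act on vectors coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $[t]_+=\max\{t,0\}$.

We use the model of~\cite{CDK}, with money scaled so that the values of the outcomes are $0\le\pi_1\le\dots\le\pi_k\le1$. There is a minimum wage $w_0\in[0,1]$. A \emph{contract} is a vector $w\in[w_0,\infty)^k$. It is \emph{$B$-bounded} if all its wages are at most $B$, and \emph{monotone} if $w_1\le\dots\le w_k$.

Each effort level $e\in E$ has an outcome distribution $f^e$ and a cost $c(e)$. The set of pairs $(f^e,c(e))$ is finite or, more generally, compact. Effort $e$ gives the agent utility $f^e\cdot u(w)-c(e)$, where $u$ is concave and twice continuously differentiable, with $u'>0$. The agent may also reject the contract, which we represent by the pair $(0,0)\in\mathbb R^k\times\mathbb R$. She chooses a maximizer $\hat e(w)$. Ties are broken by any fixed rule that prefers accepting to rejecting. The principal's expected net profit is
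\[
V(w)=f^{\hat e(w)}\cdot(\pi-w).
\]
In each round the principal offers a contract to a fresh copy of the agent, and she observes the outcome or the rejection. Fix a number $B\ge2$. Our standing assumption is the following.

\begin{assumption}[Bounded Risk-Aversion]\label{as:bra}
The principal knows $\kappa\ge1$ such that $u'(w_0)\le\kappa\,u'(3B)$, and $-u''(x)\le\kappa\,u'(x)$ for all $x\in[w_0,3B]$.
\end{assumption}

Such a $\kappa$ is available whenever the agent is at most as risk-averse as a known smooth reference utility, as in~\cite{CDK}. For the analysis we scale $u$ and $c$ so that $u'(w_0)=1$, and we put
\[
m(x)=1/u'(x).
\]
On $[w_0,3B]$ the function $m$ is nondecreasing and $\kappa^2$-Lipschitz, with values in $[1,\kappa]$.

Let $\mathcal K$ be the convex hull of all the agent's options $(f,c)$, including rejection. Let $R(w)$ be the set of $f$ for which some $(f,c)\in\mathcal K$ maximizes $f\cdot u(w)-c$ over $\mathcal K$. These are the mixtures of best responses, and $1-f_{[k]}$ is the weight of rejection. The first part of the next lemma is from~\cite{GH}.

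\begin{lemma}\label{lem:resp}
Let $f\in R(w)$ and $f'\in R(w')$.
\begin{enumerate}[nosep,label=(\roman*)]
\item $(f-f')\cdot(u(w)-u(w'))\ge0$.
\item If $w_i<w'_i$ for all $i$, then $f=0$ or $f'_{[k]}=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), add the two optimality inequalities. For (ii), if $f\ne0$, then some effort level has nonnegative utility under $w$. It has positive utility under $w'$, so rejecting $w'$ is not optimal. \qed
\end{proof}

\subsection{Multi-armed Bandit}

We use a bandit algorithm only to choose from a polynomial list of contracts.

\begin{theorem}[\cite{EMM}]\label{thm:me}
Given $n$ arms with rewards in an interval of length $D$, \textsc{MedianElimination} returns an $\eps$-optimal arm with probability at least $1-\delta$ after $O(nD^2\eps^{-2}\log(1/\delta))$ rounds.
\end{theorem}

\section{Main Technical Result}

We first describe the contracts with which we compete. We then introduce the experiment from which the algorithm is built, and we present the algorithm in \cref{sec:alg}.

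\subsection{Learnable Contracts}

\begin{definition}[$\eta$-response]
A probability vector $p$ is an $\eta$-response to a contract $w^\star$ if there is $(f,c)\in\mathcal K$ with $\|f-p\|_1\le\eta$ whose utility under $w^\star$ is within $\eta$ of the maximum.
\end{definition}

If $w^\star$ is $B$-bounded, the proof of \cref{lem:resp}(i) shows that an $\eta$-response satisfies
\begin{equation}\label{eq:target}
(p-f)\cdot(u(w^\star)-u(w))\ge-(1+3B)\eta
\end{equation}
for every $3B$-bounded $w$ and every $f\in R(w)$.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following guarantee under \cref{as:bra}. Let $\eps,\delta\in(0,1/2)$ and $N=\lceil kB\kappa/\eps\rceil$. Given a probability vector $p$, the algorithm uses $\poly(N,\log(1/\delta))$ rounds and time, and it offers only $3B$-bounded contracts. With probability at least $1-\delta$ it outputs one of them, $\hat w$, such that
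\[
V(\hat w)\ge p\cdot(\pi-w^\star)-\eps
\]
for every $B$-bounded contract $w^\star$ to which $p$ is an $N^{-C}$-response.
\end{theorem}

The proof uses the scales
\[
\theta=N^{-C_0},\quad \lambda=\theta^2,\quad \sigma=\theta^3,\quad \mu=\sigma^4,\quad s=\sigma^6,\quad \xi=\sigma^{10},
\]
and we take $C=3C_0$. We write $x\lesssim y$ if $x\le N^{C_1}y$ for an absolute constant $C_1$ that does not depend on $C_0$, and we write $O^*(y)$ for a quantity of absolute value $\lesssim y$. The constant $C_0$ is chosen last. It is large enough that each of the finitely many bounds $O^*(\theta)$ below is smaller than any fixed negative power of $N$ that we need.

\subsection{Feedback Rules}\label{sec:feedback}

In our basic experiment, the wage of an outcome decreases with the frequency with which that outcome has been seen.

\begin{definition}[Feedback rule]
A feedback rule $\phi$ consists of nonincreasing $L$-Lipschitz functions $\phi_i:[0,1]\to[w_0+\sigma,3B]$ for $i\in[k]$, where $L\ge1$. Write $\phi(g)=(\phi_i(g_i))_i$ and $\psi(g)=\phi(g)-\sigma g$. A \emph{run} of $\phi$ starts with $g^0=0$. In round $t=1,\dots,T$ it offers $w^t=\psi(g^{t-1})$, records the indicator vector $X^t$ of the outcome (zero upon rejection), and sets $g^t=(X^1+\dots+X^t)/t$. It returns $g^T$.
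\end{definition}

A run is a stochastic conditional gradient method~\cite{FW,Bach} for an objective that the principal does not know. The agent performs the linear optimization step.

\begin{lemma}\label{lem:run}
Every feedback rule has a unique \emph{fixed point} $f$, defined by $f\in R(\psi(f))$. With $\bar f=\frac1T\sum_{t}f^{\hat e(w^t)}$, a run satisfies
\[
\mathbb E\|g^T-f\|^2\le\frac{4\kappa L(1+\ln T)}{\sigma T},\qquad \mathbb E\|g^T-\bar f\|^2\le\frac1T .
\]
\end{lemma}
\begin{proof}
Let $\Psi(g)=-\sum_i\int_0^{g_i}u(\psi_i(r))\,dr$, so that $\nabla\Psi(g)=-u(\psi(g))$. This function is $(\sigma/\kappa)$-strongly convex and has a $2L$-Lipschitz gradient. Let $(f,c)$ minimize $\Psi(f)+c$ over $\mathcal K$. The first-order condition says that $(f,c)$ is optimal for the agent under $\psi(f)$, so $f$ is a fixed point. It is unique by \cref{lem:resp}(i), because each $\psi_i$ is strictly decreasing.

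Let $\bar c^t$ be the average cost incurred in the first $t$ rounds, with $\bar c^0=0$, and let $D_t=\Psi(g^t)+\bar c^t-\Psi(f)-c$. Denote by $(f',c')$ the option chosen in round $t$. Conditionally on the past, since $\|X^t-g^{t-1}\|^2\le2$,
\begin{align*}
\mathbb E D_t&\le D_{t-1}+\tfrac1t\big(\nabla\Psi(g^{t-1})\cdot(f'-g^{t-1})+c'-\bar c^{t-1}\big)+2L/t^2\\
&\le D_{t-1}+\tfrac1t\big(\nabla\Psi(g^{t-1})\cdot(f-g^{t-1})+c-\bar c^{t-1}\big)+2L/t^2\\
&\le(1-1/t)D_{t-1}+2L/t^2 .
\end{align*}
The second inequality is the optimality of the agent's choice, and the third is the convexity of $\Psi$. Multiplying by $t$ and summing gives $\mathbb E D_T\le2L(1+\ln T)/T$. By strong convexity,
\[
D_T\ge\tfrac{\sigma}{2\kappa}\|g^T-f\|^2+\big(\nabla\Psi(f)\cdot(g^T-f)+\bar c^T-c\big).
\]
The last bracket has nonnegative expectation, because $(\mathbb Eg^T,\mathbb E\bar c^T)\in\mathcal K$. This proves the first bound. The second holds because the vectors $X^t-f^{\hat e(w^t)}$ are martingale differences with second moments at most $1$. \qed
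\end{proof}

We call a run \emph{accurate} if both $g^T$ and $\bar f$ are within $\xi$ of $f$ in $\ell_1$. By Markov's inequality, $T=\poly(N,L,1/\sigma,1/\xi,1/\beta)$ rounds make a run accurate with probability at least $1-\beta$.

For $y\in[w_0+\sigma,3B]^k$, let $F(y)$ be the fixed point of the constant rule $\phi\equiv y$, and let $W(y)=y-\sigma F(y)$. Thus
\[
F(y)\in R(W(y)),\qquad y-\sigma\one\le W(y)\le y .
\]
To \emph{evaluate} $F(y)$ is to run this constant rule. All contracts offered during the evaluation are at most $y$. Hence, if the run is accurate, one of them satisfies
\begin{equation}\label{eq:profit}
V(w^t)\ge\bar f\cdot(\pi-y)\ge F(y)\cdot(\pi-y)-3B\xi .
\end{equation}

\begin{lemma}\label{lem:lip}
For all $y$ and $y'$,
\[
\frac\sigma\kappa\|F(y)-F(y')\|^2\le\sum_i\big[(F_i(y)-F_i(y'))(y_i-y_i')\big]_+ .
\]
In particular, $F$ is $(\kappa/\sigma)$-Lipschitz and $W$ is $(1+\kappa)$-Lipschitz.
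\end{lemma}
\begin{proof}
Let $\Delta=F(y)-F(y')$. By \cref{lem:resp}(i) and the mean value theorem, there are $d_i\in[1/\kappa,1]$ with $\sum_id_i\Delta_i(y_i-y_i'-\sigma\Delta_i)\ge0$. Rearranging gives the inequality, and Cauchy--Schwarz gives the Lipschitz bounds. \qed
\end{proof}

Everything so far in this subsection holds for arbitrary $\sigma,\xi\in(0,1]$. The fixed point $f$ of any rule satisfies $F(\phi(f))=f$. All the rules in our algorithm have $L\le\sigma/\mu$. So, with our scales, the vector $g$ returned by an accurate run satisfies
\begin{equation}\label{eq:acc}
\|F(\phi(g))-g\|\le\xi+\kappa L\xi/\sigma\lesssim\mu\sigma^2 .
\end{equation}

\subsection{Algorithm}\label{sec:alg}

Let $\ylo=w_0+10\sigma$, $\yhi=2B$ and $Y=[\ylo,\yhi]$. The next theorem is the dichotomy described in the introduction. It is proved in \cref{sec:measure}.

\begin{theorem}\label{thm:cal}
Let $y\in Y^k$, let $A_0=\{i:y_i\in\{\ylo,\yhi\}\}$, and let $\emptyset\ne P\subseteq[k]$. Suppose that the principal has a number $\Gamma$ within $\sigma$ of $m(\yhi)/m(\ylo)$, and is told a true statement among the following two:
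\begin{enumerate}[nosep,label=(\alph*)]
\item $F_{A_0}(y)\ge\lambda/4$;
\item $F_{[k]}(y)<1$, and $F_i(y)\ge\mu$ for all $i\in P$.
\end{enumerate}
Then, with $\poly(N)$ runs, provided they are all accurate, she finds points $y^-\le y\le y^+$ in $Y^k$ that agree with $y$ on $A_0$ and satisfy $\|F(y^\pm)-F(y)\|\lesssim\sigma$. She also finds $m(x)/m(x')$, up to $O^*(\sigma)$, for all $x,x'\in\{y_i^-,y_i^+:i\in P\}$.
\end{theorem}

Fix a uniform grid of $M=O(B/\sigma)$ points in $Y$ that contains the endpoints and has spacing at most $\sigma$. Let $\mathcal M$ be the set of nondecreasing $\kappa^2$-Lipschitz functions $Y\to[1,\kappa]$ that are linear between grid points. Let $P=\{i:p_i\ge\theta\}$, which is nonempty. Given a guess $\Gamma$, the algorithm starts with an empty table of triples $(x,x',\rho)$ and performs $M^2+1$ \emph{phases} of the following form.

\begin{enumerate}
\item By linear programming, choose $\hat m\in\mathcal M$ that minimizes the largest value of $|\hat m(x)-\rho\,\hat m(x')|$ over the table.
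\item Let $q_i(x)=p_i(1-\lambda\hat m(x))-\sigma x$. Let $\phi_i(r)$ be the point $x\in Y$ for which $q_i(x)$ is closest to $r$. This is a feedback rule with $L=1/\sigma$. Run it, obtain $g$, and set $y=\phi(g)$.
\item Apply \cref{thm:cal} to $y$, with statement (a) if $g_{A_0}\ge\lambda/2$ and with statement (b) otherwise.
\item For each estimate $\rho$ of a ratio $m(x)/m(x')$, add $(x,x',\rho)$ to the table, rounding $x,x'$ to the grid and $\rho$ to a multiple of $\sigma$. Finally, evaluate $F(y^-)$.
\end{enumerate}

In the next two lemmas we assume that $\Gamma$ is within $\sigma$ of $m(\yhi)/m(\ylo)$, that all runs are accurate, and that $p$ is a $\sigma$-response to a $B$-bounded contract $w^\star$.

\begin{lemma}\label{lem:phase}
In every phase, the statement used in Step~3 is true. Moreover, $\|F(y^-)-p\|_1\lesssim\lambda$ and
\begin{equation}\label{eq:cert}
\sum_ip_i\,\hat m(y_i)\big(u(w_i^\star)-u(y_i^+)\big)\ge-O^*(\theta).
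\end{equation}
\end{lemma}
\begin{proof}
Let $f=F(y)$ and $\nu_i=q_i(y_i)-g_i$. Then $|\nu_i|\le2$. Also, $\nu_i>0$ only if $y_i=\yhi$, and $\nu_i<0$ only if $y_i=\ylo$. By \cref{eq:acc},
\begin{equation}\label{eq:foc}
p_i-f_i=\lambda p_i\hat m(y_i)+\nu_i+O^*(\sigma).
\end{equation}
Let $z\in Y^k$ agree with $y$ on $A_0$ and satisfy $\|F(z)-f\|\lesssim\sigma$. Applying \cref{eq:target} to $F(z)\in R(W(z))$ gives $(p-f)\cdot(u(w^\star)-u(z))\ge-O^*(\sigma)$. The product $\nu_i(u(w_i^\star)-u(z_i))$ is at most $20\sigma$ when $\nu_i<0$, and at most $-\nu_i/\kappa$ when $\nu_i>0$. Substituting \cref{eq:foc}, we get
\begin{equation}\label{eq:key}
\lambda\sum_ip_i\,\hat m(y_i)\big(u(w_i^\star)-u(z_i)\big)\ge\frac1\kappa\sum_i[\nu_i]_+-O^*(\sigma).
\end{equation}
Taking $z=y$ gives $\sum_i[\nu_i]_+\lesssim\lambda$, and so $\sum_i[p_i-f_i]_+\lesssim\lambda$. Since $f_{[k]}\le1=p_{[k]}$, it follows that $\|p-f\|_1\lesssim\lambda$.

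If $g_{A_0}\ge\lambda/2$, then (a) follows from \cref{eq:acc}. Otherwise we use that $g_i=q_i(y_i)\le(1-\lambda)p_i$ for $i\notin A_0$. This gives $g_{[k]}\le1-\lambda/2$, and hence $f_{[k]}<1$. Also $f_i\ge\theta-O^*(\lambda)\ge\mu$ for $i\in P$, so (b) holds.

Thus \cref{thm:cal} applies, and $\|F(y^-)-p\|_1\lesssim\lambda$. Taking $z=y^+$ in \cref{eq:key} and dividing by $\lambda$ gives \cref{eq:cert}. \qed
\end{proof}

\begin{lemma}\label{lem:good}
In some phase, the evaluation of $F(y^-)$ offers a contract whose profit is at least $p\cdot(\pi-w^\star)-O^*(\theta)$.
\end{lemma}
\begin{proof}
Every triple in the table satisfies $\rho=m(x)/m(x')+O^*(\sigma)$. The linear interpolant of $m$ belongs to $\mathcal M$, so the minimum in Step~1 is $O^*(\sigma)$. Therefore $m/\hat m$ has the same value at $x$ and $x'$, up to $O^*(\sigma)$, for every pair $(x,x')$ that is in the table when the phase begins.

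There are only $M^2$ pairs of grid points, so some phase adds no new pair. Consider this phase. The function $m/\hat m$ is $O^*(1)$-Lipschitz. Hence there is $\gamma\in[1/\kappa,\kappa]$ such that $m(y_i^\pm)=\gamma\hat m(y_i^\pm)+O^*(\sigma)$ for all $i\in P$. Since $\hat m$ is nondecreasing,
\[
m(y_i^-)-O^*(\sigma)\le\gamma\hat m(y_i)\le m(y_i^+)+O^*(\sigma).
\]
By continuity, there is $x_i\in[y_i^-,y_i^+]$ with $m(x_i)=\gamma\hat m(y_i)+O^*(\sigma)$. The concavity of $u$ gives
\[
m(x_i)\big(u(w_i^\star)-u(y_i^+)\big)\le\frac{u(w_i^\star)-u(x_i)}{u'(x_i)}\le w_i^\star-x_i\le w_i^\star-y_i^- .
\]
Now multiply \cref{eq:cert} by $\gamma$ and use this bound for each $i\in P$. The other outcomes have $p_i<\theta$, so they contribute $O^*(\theta)$. We obtain $p\cdot y^-\le p\cdot w^\star+O^*(\theta)$. The claim follows from $\|F(y^-)-p\|_1\lesssim\lambda$ and \cref{eq:profit}. \qed
\end{proof}

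\begin{proof}[of \cref{thm:main}]
Execute the phases for every guess $\Gamma\in\{1,1+\sigma,1+2\sigma,\dots\}\cap[1,\kappa]$. Abandon a guess if a step is undefined or exceeds the bounds of \cref{thm:cal}. The total number of runs is $\poly(N)$, whatever their length $T$. So for some $T=\poly(N)$, all runs are accurate with probability at least $1/2$. In that case, by \cref{lem:good} and the choice of $C_0$, the best contract offered has profit at least $p\cdot(\pi-w^\star)-\eps/2$, for every $w^\star$ as in the statement. Repeat the whole procedure $\lceil\log_2(2/\delta)\rceil$ times. Then apply \cref{thm:me}, with parameters $\eps/2$ and $\delta/2$, to all the contracts that were offered. \qed
\end{proof}

\subsection{Measurement of Marginal Utility}\label{sec:measure}

We now prove \cref{thm:cal}. All runs in this subsection are assumed to be accurate.

\begin{definition}[Gap]
Let $(A,J)$ be a partition of $[k]$ into nonempty sets. A \emph{test} is a pair of points $z,z'$ together with a set $S\in\{A,J\}$ such that $z_i=z_i'$ for all $i\in S$. Its gap is $|F_S(z)-F_S(z')|$.
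\end{definition}

A positive gap shows that wages on one side of the partition affect probabilities on the other side. We first turn a gap into a measurement.

\begin{lemma}\label{lem:link}
Let $y\in Y^k$. Suppose that we are given $O(1)$ tests for $(A,J)$ whose points are within $7\sigma$ of $y$ in every coordinate, and that one of them has gap at least $\mu/2$. With $\poly(N)$ evaluations of $F$ we can find $i\in A$, $j\in J$, and the ratio $m(y_j)/m(y_i)$ up to $O^*(\sigma)$.
\end{lemma}
\begin{proof}
Consider an axis-parallel square $Q$ of side $s$ along which only two coordinates $i$ and $j$ vary. Let $z^\circ$ be a corner of $Q$, and let $x=W(z^\circ)$. For $l\in\{i,j\}$, put $I_l=\oint_{\partial Q}F_l(z)\,dz_l$. We claim that
\begin{equation}\label{eq:recip}
u'(x_i)\,I_i+u'(x_j)\,I_j=O^*(s^3/\sigma).
\end{equation}
Let $U(z)$ be the agent's maximal utility under $W(z)$. Both $U$ and $W$ are Lipschitz, and
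\[
U(z')\ge U(z)+F(z)\cdot\big(u(W(z'))-u(W(z))\big)
\]
for all $z,z'$. Hence $dU=\sum_lF_l\,du(W_l)$ almost everywhere along $\partial Q$, and so $\sum_l\oint F_l\,du(W_l)=0$. If $l\notin\{i,j\}$, then $z_l$ is constant on $Q$. In this case $F_l=(z_l-W_l)/\sigma$ is a function of $W_l$ alone, and its term vanishes. If $l\in\{i,j\}$, then
\begin{align*}
\oint F_l\,du(W_l)&=\oint\big(F_l-F_l(z^\circ)\big)u'(W_l)\,dW_l\\
&=u'(x_l)\oint F_l\,dW_l+O^*(s^3/\sigma).
\end{align*}
Indeed, by \cref{lem:lip}, on $\partial Q$ we have $|F_l-F_l(z^\circ)|\lesssim s/\sigma$ and $|u'(W_l)-u'(x_l)|\lesssim s$, and the total variation of $W_l$ is $\lesssim s$. Finally, $\oint F_l\,dW_l=I_l-\sigma\oint F_l\,dF_l=I_l$. This proves \cref{eq:recip}.

Next we find a square for which $I_i$ is much larger than the error. Choose the test $(z,z',S)$ with the largest estimated gap. Its true gap is at least $\mu/4$, so $|F_i(z)-F_i(z')|\ge\mu/(4k)$ for some $i\in S$. Round each coordinate of $z'-z$ towards zero to a multiple of $s$. Join $z$ to the rounded endpoint by a shortest path $z^0,\dots,z^n$ whose steps have length $s$ and are parallel to the axes. These steps use only coordinates outside $S$, and $n\le14k\sigma/s$. Let $H_t=\int_0^sF_i(z^t+r\one_{\{i\}})\,dr$. Since $s/\sigma=\mu\sigma$,
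\[
|H_n-H_0|\ge s\big(\mu/(4k)-O^*(s/\sigma)\big)\ge s\mu/(8k).
\]
Hence $|H_{t+1}-H_t|\ge\mu s^2/(112k^2\sigma)$ for some $t$. This difference equals $|I_i|$ for the square spanned by step $t$ and $s\one_{\{i\}}$.

For every $i\in S$ and every step of the path, say in coordinate $j$, estimate the integrals $I_i$ and $I_j$ of the corresponding square by Riemann sums of mesh $\sigma\xi$. The estimates $\tilde I_i,\tilde I_j$ have error $O^*(s\xi)=O^*(\mu s^2)$. Select the square with the largest $|\tilde I_i|$, so that $\mu s^2\lesssim\sigma|\tilde I_i|$. Since $s^3/\sigma\le\mu s^2$, \cref{eq:recip} gives
\[
-\frac{\tilde I_j}{\tilde I_i}=\frac{u'(x_i)}{u'(x_j)}+O^*(\sigma)=\frac{m(y_j)}{m(y_i)}+O^*(\sigma).
\]
If $S=J$, exchange the names of $i$ and $j$ and take the reciprocal. \qed
\end{proof}

When some wages fall, probability may move to rejection rather than to the other outcomes. The next lemma shows that there is a gap in this case too.

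\begin{lemma}\label{lem:reject}
Let $x\in Y^k$ satisfy $F_A(x)\ge\mu/2$, $F_J(x)\ge\mu/2$ and $F(x-3\sigma\one)=0$. Then some test formed from the points
\[
x(\alpha,\beta)=x+3\sigma(\alpha\one_A+\beta\one_J),\qquad\alpha,\beta\in\{-2,-1,0,1\},
\]
has gap at least $\mu/2$.
\end{lemma}
\begin{proof}
Write $F(\alpha,\beta)$ for $F(x(\alpha,\beta))$, and suppose that all gaps are below $\mu/2$. Since $F_A(0,0)\ge\mu/2$, we have $F_A(0,-2)>0$. Every wage of $W(x(1,-1))$ exceeds the corresponding wage of $W(x(0,-2))$, so \cref{lem:resp}(ii) gives $F_{[k]}(1,-1)=1$. Since $F_J(-1,-1)=0$, we have $F_J(1,-1)<\mu/2$. Therefore $F_A(1,-1)>1-\mu/2$, and then $F_A(1,1)>1-\mu$. By symmetry, $F_J(1,1)>1-\mu$. This contradicts $F_{[k]}(1,1)\le1$. \qed
\end{proof}

\begin{proof}[of \cref{thm:cal}]
In both cases we enlarge a set $A$ of \emph{frozen} coordinates, for which the value of $m$ is known relative to a common reference value. We write $J=[k]\setminus A$. Each estimate will be a product of at most $k+1$ factors with relative error $O^*(\sigma)$. All true ratios lie in $[1/\kappa,\kappa]$, so the final errors are $O^*(\sigma)$.

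\emph{Case (b).} Take $y^-=y^+=y$, and start with $A=\{i_0\}$ for some $i_0\in P$. \cref{lem:resp}(ii) gives $F(y-3\sigma\one)=0$. As long as $J$ meets $P$, both $F_A(y)$ and $F_J(y)$ are at least $\mu$. So \cref{lem:reject,lem:link} allow us to freeze another coordinate.

\emph{Case (a).} Fix a direction $\omega\in\{-1,+1\}$. The reference value is $m(\ylo)$. Start with $z=y$ and $A=A_0$, where the estimates are $1$ or $\Gamma$. Repeat the following until $J$ is empty.

If $z_j$ is within $\sigma$ of $\ylo$ or $\yhi$ for some $j\in J$, freeze $j$ with the estimate $1$ or $\Gamma$, respectively. Otherwise, evaluate $F(z)$ and call the result $\tilde f$. Then run the rule with $\phi_i\equiv z_i$ for $i\in A$ and
\[
\phi_j(r)=z_j+\omega\sigma\min\Big\{1,\big[2-\omega(r-\tilde f_j)/\mu\big]_+\Big\}\qquad\text{for }j\in J .
\]
Let $g$ be the result, and let $z'=\phi(g)\in Y^k$. If $z_j'\ne z_j$, then $\omega(g_j-\tilde f_j)<2\mu$. By \cref{eq:acc}, it follows that $(F_j(z')-F_j(z))(z_j'-z_j)\le3\mu\sigma$ for all $j$. \cref{lem:lip} now gives
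\[
\|F(z')-F(z)\|\le\sqrt{3k\kappa\mu}\lesssim\sigma^2 .
\]

If $|z_j'-z_j|=\sigma$ for some $j$, replace $z$ by $z'$. Coordinates move only in direction $\omega$, so this happens at most $2kB/\sigma$ times. Consequently $\|F(z)-F(y)\|\lesssim\sigma$ throughout.

Otherwise $\omega(g_j-\tilde f_j)>\mu$ for every $j\in J$, and hence $|F_J(z')-F_J(z)|\ge\mu/2$. We exhibit a test with gap at least $\mu/2$. If $F_{[k]}(z)=F_{[k]}(z')=1$, then $(z,z',A)$ is such a test. Suppose instead that one of these two sums is below $1$. Choose $x\in\{z,z'\}$ with $F_J(x)\ge\mu/2$. We have
\[
F_A(x)\ge F_{A_0}(x)\ge\lambda/4-O^*(\sigma)\ge\mu/2 .
\]
Both $W(z)$ and $W(z')$ are at least $x-2\sigma\one$, so \cref{lem:resp}(ii) gives $F(x-3\sigma\one)=0$. Thus \cref{lem:reject} provides the test. The principal need not know which alternative holds. She applies \cref{lem:link} at $z$ to $(z,z',A)$ together with the tests of \cref{lem:reject} around both $z$ and $z'$. She then freezes the resulting coordinate $j$ and leaves $z$ unchanged.

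The process ends after at most $k+2kB/\sigma$ iterations. Its final point is $y^-$ when $\omega=-1$, and $y^+$ when $\omega=+1$. \qed
\end{proof}

\section{Applications}

We first show that risk aversion allows us to remove the bound $B$ from the benchmark. We then give two settings in which a target distribution is available.

\paragraph{\bf Unbounded contracts.}
The following assumption covers the logarithmic utility and all other strictly concave isoelastic utilities, but it imposes no functional form.

\begin{assumption}\label{as:rra}
We have $w_0>0$, and the principal knows constants $0<a\le b$ such that $a\le-xu''(x)/u'(x)\le b$ for all $x\ge w_0$.
\end{assumption}

We truncate the wages and then restore incentives by sharing a small part of the profit. The second step is a version, in units of utility, of a device used for risk-neutral agents in~\cite{DRT}.

\begin{lemma}\label{lem:trunc}
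For every contract $w$ there is a $B$-bounded contract $w'$ with $V(w')\ge V(w)-3\sqrt{u'(B)/u'(2)}$.
\end{lemma}
\begin{proof}
The contract $w_0\one$ earns at least $-1$, and it is rejected whenever $w$ is. So we may assume that $w$ is accepted and that $f=f^{\hat e(w)}$ satisfies $f\cdot w\le2$. Let $\bar w=\min\{w,B\}$ and $\tau=2u'(B)$. By concavity, $f\cdot(u(w)-u(\bar w))\le\tau$. Hence $\hat e(w)$ is within $\tau$ of optimal for the agent under $\bar w$.

Let $\gamma=\sqrt{\tau u'(2)}$, and define $w'$ by
\[
u(w_i')-u(\bar w_i)=\gamma(\pi_i+w_0-w_i').
\]
The solution $w_i'$ lies between $\bar w_i$ and $\pi_i+w_0\le2$. So $w'$ is $B$-bounded, and $w_i'\le w_i+\gamma/u'(2)$. Let $f'=f^{\hat e(w')}$. Adding the optimality inequalities gives $(f'-f)\cdot(u(w')-u(\bar w))\ge-\tau$. Since $f'_{[k]}\le f_{[k]}$, this implies $(f'-f)\cdot(\pi-w')\ge-\tau/\gamma$. Therefore $V(w')\ge V(w)-\gamma/u'(2)-\tau/\gamma$, and the loss equals $2\sqrt{2u'(B)/u'(2)}$. \qed
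\end{proof}

Under \cref{as:rra} we have $u'(B)/u'(2)\le(2/B)^a$. We may therefore take
\begin{equation}\label{eq:B}
B=2(6/\eps)^{2/a},\qquad\kappa=\max\{(3B/w_0)^b,\ b/w_0\}.
\end{equation}
Then \cref{as:bra} holds, and restricting the benchmark to $B$-bounded contracts loses at most $\eps/2$. For fixed $a$ and $b$, the number $N$ is polynomial in $k$, $1/\eps$ and $1/w_0$.

\paragraph{\bf Known distributions, unknown preferences.}
A firm may know which outcome distributions are achievable without knowing what they cost or how its workers value money.

\begin{theorem}\label{thm:list}
Suppose that the principal has a list of $n$ probability vectors that contains every $f^e$. Under \cref{as:bra}, in $\poly(n,N,\log(1/\delta))$ rounds and time, she finds with probability at least $1-\delta$ a contract whose profit is at least that of every $B$-bounded contract minus $\eps$. Under \cref{as:rra}, with $B$ and $\kappa$ as in \cref{eq:B}, the same holds against all contracts.
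\end{theorem}
\begin{proof}
Apply \cref{thm:main} to each member of the list, with parameters $\eps/4$ and $\delta/(2n)$. Add the contract $w_0\one$, which earns $0$ if any contract is rejected. Choose among the $n+1$ contracts by \cref{thm:me}, with parameters $\eps/4$ and $\delta/2$. The loss against $B$-bounded contracts is at most $\eps/2$, and \cref{lem:trunc} gives the last claim. \qed
\end{proof}

The proof needs only one useful member of the list: a close approximation of the distribution induced by a near-optimal bounded contract. Conversely, such a distribution can be estimated by offering the contract repeatedly. So, up to polynomial factors and a factor of $3$ in the wage bound, learning a near-optimal contract is equivalent to placing the outcome distribution of one on a short list.

\paragraph{\bf Diminishing returns.}
In the textbook model, the principal can construct the list herself. We label effort levels by their costs.

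\begin{assumption}[Stochastic Dominance and Diminishing Returns]\label{as:cdf}
The set $E\subset\mathbb R$ is compact and $c(e)=e$. For every $j$, the tail $e\mapsto\sum_{i\ge j}f_i^e$ is the restriction to $E$ of a continuous, nondecreasing, concave function on an interval.
\end{assumption}

\begin{assumption}[Monotone Likelihood Ratio]\label{as:mlr}
Every $f^e$ has full support, and $f_i^e/f_i^{e'}$ is nondecreasing in $i$ whenever $e>e'$.
\end{assumption}

Together these are the Mirrlees--Rogerson conditions. We require no differentiability, no strong concavity, and no lower bound on probabilities.

\begin{theorem}\label{thm:mr}
Suppose that \cref{as:bra,as:cdf} hold, and that $u$, $E$ and the distributions $f^e$ are unknown. In $\poly(N,\log(1/\delta))$ rounds and time, the principal finds a contract $\hat w$ such that, with probability at least $1-\delta$, we have $V(\hat w)\ge V(w)-\eps$:
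\begin{enumerate}[nosep,label=(\roman*)]
\item for every monotone $B$-bounded contract $w$;
\item for every $B$-bounded contract $w$, if \cref{as:mlr} holds;
\item for every contract $w$, if \cref{as:rra,as:mlr} hold and $B,\kappa$ are as in \cref{eq:B}.
\end{enumerate}
For fixed $a$ and $b$, the bound in (iii) is $\poly(k,1/\eps,1/w_0,\log(1/\delta))$.
\end{theorem}

The benchmark in (i) contains all the monotone-smooth contracts of~\cite{CDK}.

\begin{proof}
Let $\eta=N^{-C'}$ for a sufficiently large absolute constant $C'$. In this proof, $F$ and $W$ are defined with $\sigma=\eta^2$. Let $\mathcal Y$ be the set of vectors of the form
\[
y_i=x_{\ell(i)}+2\sigma i,\qquad w_0\le x_1\le x_2\le x_3\le2B,
\]
where $\ell:[k]\to\{1,2,3\}$ is nondecreasing. For $y\in\mathcal Y$, the contract $W(y)$ is strictly increasing. Evaluate $F$ to accuracy $\sigma$ for all $O(k^2)$ choices of $\ell$ and all $x$ in a grid of mesh $\sigma^2$. Normalize the nonzero results to probability vectors, and put them on the list. We repeat this $O(\log(1/\delta))$ times, so that with probability at least $1-\delta/3$ all runs of some repetition are accurate. Then, by \cref{lem:lip}, every $F(y)$ with $y\in\mathcal Y$ and $F_{[k]}(y)=1$ is within $\eta$ of a member of the list in $\ell_1$.

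Fix an accepted contract $w$ as in (i) or (ii), and put $e=\hat e(w)$, $f=f^e$ and $v=u(w)$. Extend $e'\mapsto f^{e'}$ linearly across the gaps of $E$ to the interval $[e_{\min},e_{\max}]$. The tails remain nondecreasing and concave, and $(f^{e'},e')\in\mathcal K$.

\emph{Step 1: three wage levels suffice.} We claim that there is a nondecreasing vector $v'\in[u(w_0),u(B)]^k$, with at most three distinct entries, such that
\begin{equation}\label{eq:three}
f\cdot v'\ge e,\qquad(f-f^{e'})\cdot v'\ge e-e'\quad\text{for all }e'\le e .
\end{equation}
If $e=e_{\min}$, take $v'=u(B)\one$. Otherwise, let $d$ be the left derivative of $e'\mapsto f^{e'}$ at $e$. The optimality of $e$ gives $f\cdot v\ge e$ and $d\cdot v\ge1$. When $v'$ is nondecreasing, $e'\mapsto f^{e'}\cdot v'$ is concave. So it suffices to ensure $f\cdot v'\ge f\cdot v$ and $d\cdot v'\ge d\cdot v$.

In case (i), add a constant to $v$ so that its last entry is $u(B)$. This does not change $d\cdot v$. The result is a convex combination of the $k$ step vectors that equal $u(w_0)$ before some position and $u(B)$ from that position on. The map $z\mapsto(f\cdot z,d\cdot z)$ sends their convex hull to a polygon. Every point of this polygon is dominated by a boundary point, which is the image of a convex combination of two step vectors. Take this combination as $v'$.

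In case (ii), choose $v'=(u(w_0),\dots,u(w_0),t,u(B),\dots,u(B))$, with $t$ in some position $j$, so that $f\cdot v'=f\cdot v$. By \cref{as:mlr}, $d_i/f_i$ is nondecreasing in $i$. Hence
\[
d\cdot(v'-v)=\sum_if_i\Big(\frac{d_i}{f_i}-\frac{d_j}{f_j}\Big)(v_i'-v_i)\ge0 .
\]

\emph{Step 2: a path in $\mathcal Y$.} Choose $\ell$ so that $v'$ is constant on its level sets, and define $x$ by $u(x_{\ell(i)})=v_i'+2k\sigma\ell(i)$. An unused level is given the value of a neighboring one. This defines a point $y\in\mathcal Y$ for which $u(W(y))-v'$ is positive and strictly increasing. Now raise $x_1$ and $x_2$ linearly to $x_3$.

Along this path $u(W(y))>v'$, so rejection is never optimal, by \cref{eq:three}. Thus $F(y)$ is an optimal mixture of effort levels; let $\bar e$ be its mean cost. By concavity of the tails, $f^{\bar e}$ stochastically dominates $F(y)$ at the same cost. Since $W(y)$ is strictly increasing, optimality forces $F(y)=f^{\bar e}$.

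At the start of the path, $F(y)$ dominates $f$. Otherwise $\bar e<e$ and $f^{\bar e}\ne f$, and then
\[
(f-f^{\bar e})\cdot u(W(y))>(f-f^{\bar e})\cdot v'\ge e-\bar e,
\]
which contradicts optimality. The distributions $f^{e'}$ are totally ordered, and $F$ is continuous. Applying the intermediate value theorem to the sum of the tails leaves two possibilities.
\begin{itemize}[nosep]
\item At some point of the path, $F(y)=f$. In this case put $w^\star=w$.
\item At the end of the path, $F(y)=f^{\bar e}$ dominates $f$. There the wages differ by at most $2k\sigma$, so $\bar e\le e_{\min}+2k\sigma$. Put $w^\star=(f\cdot w)\one$. By Jensen's inequality $u(f\cdot w)\ge e\ge e_{\min}$, so the agent's maximal utility under $w^\star$ is $u(f\cdot w)-e_{\min}$. Hence $(f^{\bar e},\bar e)$ is within $2k\sigma$ of optimal under $w^\star$. By dominance, $f^{\bar e}\cdot(\pi-w^\star)\ge V(w)$.
\end{itemize}
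In both cases the list contains an $\eta$-response $p$ to a $B$-bounded contract $w^\star$, with $p\cdot(\pi-w^\star)\ge V(w)-B\eta$. We finish as in \cref{thm:list}, with $\eps/8$ in place of $\eps/4$ and $\delta/2$ in place of $\delta$. This also covers rejected contracts, and it proves (i) and (ii) with loss at most $\eps/2$. Part (iii) follows from \cref{lem:trunc}. \qed
\end{proof}

\begin{remark}
\cref{as:mlr} can be dropped from (ii) if the algorithm is run with a bound $B'$ such that $u(B')-u(w_0)\ge k(u(B)-u(w_0))$. In Step~1, first replace the negative increments of $v$ by zero. This decreases neither $f\cdot v$ nor $d\cdot v$, and it reduces the claim to case (i) with $B'$. For a risk-neutral agent $B'=kB$ suffices, which recovers a polynomial bound against the benchmark of~\cite{CCDH}.
\end{remark}

\section{Lower Bounds}

Cohen et al.~\cite{CDK} ask whether monotone-smooth contracts can be learned without a bound on risk aversion, and they single out the case of two outcomes. We show that they cannot. Recall that $w$ is monotone-smooth if $0\le w_{i+1}-w_i\le\pi_{i+1}-\pi_i$ for all $i$. In this section we change the unit of money so that $w_0=1$ and $\pi_k=18$. As in~\cite{CDK}, ties are broken in favor of higher effort.

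\begin{theorem}\label{thm:lower}
Let $r\ge2$ be an integer, and let $u(x)=1-x^{-3r}$, whose relative risk aversion is $3r+1$. Consider an algorithm that knows $u$ and the outcome distributions, but not the costs, and that may offer arbitrary contracts. Suppose that on every instance ordered by stochastic dominance, after $T$ rounds and with probability at least $2/3$, it comes within $1$ of the best $18$-bounded monotone-smooth contract.
\begin{enumerate}[nosep,label=(\roman*)]
\item With two outcomes $T=\Omega(r)$, even under \cref{as:cdf,as:mlr}.
\item With three outcomes $T=\Omega(4^r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau=8^{-r}$. Then $u(1)=0$, $u(2)=1-\tau$, and $u<1$ everywhere.

(i) Let $\pi=(1,18)$. Low effort has distribution $(3/4,1/4)$ and high effort has $(1/4,3/4)$. For each of the $8^r/4$ multiples $z$ of $4\tau$ in $[0,1)$, let $v^z=(z,1-\tau)$. In instance $z$, the distribution $f$ costs $f\cdot v^z$. The contract $u^{-1}(v^z)$ is monotone-smooth, induces high effort, and earns at least $47/4$. A contract that does not induce high effort earns at most $17/4$.

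Write $\Delta=u(w)-v^z$. High effort requires $\Delta_1+3\Delta_2\ge0$ and $\Delta_2\ge\Delta_1$. Since $\Delta_2<\tau$, this forces $-3\tau<\Delta_1<\tau$. So each contract succeeds on at most one instance. Once the algorithm's coins are fixed, it has at most $3^T$ possible outputs. Summing the success probabilities over the instances gives $3^T\ge\frac23\cdot8^r/4$.

(ii) Let $\pi=(1,2,18)$ and $\zeta=2^{-r}$. The three effort levels, in increasing order, have distributions
\[
f^-=(\tfrac12+\zeta,\tfrac14-\zeta,\tfrac14),\qquad f^+=(\tfrac12-\zeta,\tfrac14+\zeta,\tfrac14),\qquad p=(\tfrac14,\tfrac14,\tfrac12).
\]
For each of the $4^r$ multiples $z$ of $\tau/\zeta$ in $[0,1)$, let $v^z=(0,z,1-\tau)$. In instance $z$, the distribution $f$ costs $(f-f^-)\cdot v^z$, so the agent never rejects. The contract $u^{-1}(v^z)$ is monotone-smooth, induces $p$, and earns at least $31/4$. A contract that does not induce $p$ earns at most $19/4$.

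Let $G_z$ be the set of contracts that induce $p$ in instance $z$. With $\Delta=u(w)-v^z$, membership in $G_z$ requires $\Delta_3-\Delta_1\ge4\zeta|\Delta_2-\Delta_1|$. Since $\Delta_1\ge0$ and $\Delta_3<\tau$, this forces $|\Delta_2|<\tau+\tau/(4\zeta)\le\tau/(2\zeta)$. So the sets $G_z$ are disjoint.

Consider the reference experiment in which all outcomes are drawn from $f^\circ=(\frac12,\frac14,\frac14)$. For some $z$, the probability in this experiment that an offer or the output lies in $G_z$ is at most $(T+1)4^{-r}$. In instance $z$, the probability of the same event does not change if offers in $G_z$ are answered from $f^\circ$. After this modification, each round has Kullback--Leibler divergence at most $\chi^2(f^\pm\|f^\circ)=6\zeta^2$ from the reference experiment. The chain rule and Pinsker's inequality give
\[
2/3\le(T+1)4^{-r}+\sqrt{3T\,4^{-r}},
\]
and hence $T=\Omega(4^r)$. \qed
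\end{proof}

These instances satisfy \cref{as:bra} with $\kappa=2^{O(r)}$. So part (ii) shows that some power of $\kappa$ is unavoidable in \cref{thm:main,thm:list}.

\section{Conclusions}

The optimal contract of the textbook moral hazard model can be learned, up to $\eps$, in polynomial time from outcomes alone, given only bounds on the agent's risk aversion. For arbitrary effort levels, the only step that can take more than polynomially many rounds is finding the outcome distribution that is worth inducing. The principal need not identify the whole utility function, since she can measure it wherever it affects her choice.

Our polynomials have large degree, and we have not tried to find the optimal rates. The learned contract may also pay up to $3B$, and it need not be monotone even when the benchmark is. A further question concerns different types of agents. \cref{thm:main} applies as stated to a finite population of types that share a utility function and never reject, because such a population acts as one agent whose effort levels are profiles of efforts. When only some of the types reject, \cref{lem:resp}(ii) fails, and we do not know whether a polynomial bound holds.

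\begin{thebibliography}{99}

\bibitem{ASZ} Ai, R., Simchi-Levi, D., Zhong, H.: Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353 (2026)

\bibitem{BCGM} Bacchiocchi, F., Castiglioni, M., Gatti, N., Marchesi, A.: Learning optimal contracts with small action spaces. Artificial Intelligence \textbf{344}, 104334 (2025)

\bibitem{Bach} Bach, F.: Duality between subgradient and conditional gradient methods. SIAM Journal on Optimization \textbf{25}(1) (2015)

\bibitem{CCDH} Chen, Y., Chen, Z., Deng, X., Huang, Z.: Are bounded contracts learnable and approximately optimal? In: EC (2024). arXiv:2402.14486

\bibitem{CDK} Cohen, A., Deligkas, A., Koren, M.: Learning approximately optimal contracts. In: SAGT (2022). arXiv:1811.06736

\bibitem{DFPS} D\"utting, P., Feldman, M., Ponitka, T., Soumalias, E.: The pseudo-dimension of contracts. arXiv:2501.14474 (2025)

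\bibitem{DRT} D\"utting, P., Roughgarden, T., Talgam-Cohen, I.: The complexity of contracts. SIAM Journal on Computing \textbf{50}(1) (2021)

\bibitem{EMM} Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. Journal of Machine Learning Research \textbf{7} (2006)

\bibitem{FW} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Research Logistics Quarterly \textbf{3} (1956)

\bibitem{GP} Georgiadis, G., Powell, M.: A/B contracts. American Economic Review \textbf{112}(1) (2022)

\bibitem{GH} Grossman, S.J., Hart, O.D.: An analysis of the principal-agent problem. Econometrica \textbf{51}(1) (1983)

\bibitem{HSV} Ho, C.J., Slivkins, A., Vaughan, J.W.: Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. Journal of Artificial Intelligence Research \textbf{55} (2016)

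\bibitem{Holmstrom} Holmstr\"om, B.: Moral hazard and observability. Bell Journal of Economics \textbf{10}(1) (1979)

\bibitem{Hotelling} Hotelling, H.: Edgeworth's taxation paradox and the nature of demand and supply functions. Journal of Political Economy \textbf{40}(5) (1932)

\bibitem{Minty} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal \textbf{29}(3) (1962)

\bibitem{Mirrlees} Mirrlees, J.A.: The theory of moral hazard and unobservable behaviour: Part I. Review of Economic Studies \textbf{66}(1) (1999)

\bibitem{Rogerson} Rogerson, W.P.: The first-order approach to principal-agent problems. Econometrica \textbf{53}(6) (1985)

\bibitem{RUW} Roth, A., Ullman, J., Wu, Z.S.: Watch and learn: Optimizing from revealed preferences feedback. In: STOC (2016). arXiv:1504.01033

\bibitem{Zhu} Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., Jordan, M.I.: The sample complexity of online contract design. In: EC (2023). arXiv:2211.05732

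\bibitem{Zuo} Zuo, S.: Harnessing the continuous structure: Utilizing the first-order approach in online contract design. arXiv:2403.07143 (2024)

\end{thebibliography}

\end{document}
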